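# A One-Slot Proof of Guaranteed Opportunistic Scheduling in Multi-Hop Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xue and Ekici showed that a back-pressure algorithm for multi-hop cognitive radio networks keeps every queue bounded and attains a throughput within $\bar B/V$ of the optimum, where $V$ is a control parameter. We give a short, self-contained proof of this theorem, with an explicit $\bar B$ that does not depend on $V$. The setting is theirs: finite-state ergodic Markov channels observed one slot late, bounded i.i.d. packet arrivals, and an optimal rate vector that does not exceed the offered load. The proof is a one-slot drift calculation in which two error terms cancel. It needs no stationary randomized policy, strong duality, mixing estimate or renewal argument. It also covers the suboptimal algorithms of Xue and Ekici.**

## I. INTRODUCTION

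In a cognitive radio network (CRN), secondary users (SUs) transmit on channels licensed to primary users (PUs), and must keep the rate of collisions on each channel below a threshold. Xue and Ekici [1] designed a congestion controller and a scheduler for the multi-hop case. Their main theorem gives deterministic queue bounds and a throughput guarantee.

The queue bounds follow by induction. The throughput guarantee poses two difficulties: *1) the benchmark:* the algorithm must be compared with schedulers that may use the entire past; *2) channel memory:* the backlogs are correlated with the channel state, so the weight earned by the scheduler cannot simply be averaged over the stationary distribution.

For the first difficulty, [1] quotes the existence of an optimal stationary randomized policy. The second, together with the value of $\bar B$, is deferred to a technical report [2], which was not available to us. In the single-hop case, Urgaonkar and Neely [3] use delayed backlogs and a mixing estimate, which give a gap of $O(\log V/V)$.

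The closest earlier work is that of Huang and Neely [4], who obtain a gap of $O(1/V)$ for general Markovian networks under a slackness condition. They establish strong duality through a convexified problem and Carathéodory's theorem. They then sum the drift over random renewal frames, convert random horizons to deterministic ones by a variance estimate, and treat other initial states separately. Neely [5, Sec. 4.9] combines renewal frames with a stationary randomized policy.

The tools used here are known. From [4] we take the view of the maximum weight as a Lipschitz dual function evaluated at the backlogs. Removing Markov noise by the Poisson equation is standard in stochastic approximation [6], and the matrix that solves it is the fundamental matrix of [7]. Buche and Kushner [8] use perturbed Lyapunov functions to prove stability of wireless queues. Hurtado-Lange and Grosof [9] use the Poisson equation for Markov-modulated queues in heavy traffic.

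Our contribution is a proof in which these tools remove most of the earlier machinery: (1) The benchmark is handled by one linear inequality, obtained by averaging the flow balance of an arbitrary scheduler, so no comparison policy is constructed; (2) The Poisson equation is applied to the maximum weight itself, which cancels the effect of channel memory within a single slot; (3) The resulting bound is explicit and holds for every horizon and every initial channel state.

Section II fixes the model. Section III states the theorem and proves the queue bounds; the throughput bound is proved in Appendix B. Section IV treats suboptimal algorithms, Section V discusses the constant, and Section VI concludes.

## II. NETWORK MODEL

### A. PU and SU Behaviors

We use the model of [1], with $N$ nodes, $K$ commodities, $L$ channels and a set of directed links. Let $S_l(t)=1$ if channel $l$ is idle in slot $t$, and $S_l(t)=0$ otherwise. The vector $\mathbf S(t)$ is a finite-state Markov chain with transition matrix $M$. It is ergodic in the time-average sense:

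$$\frac1T\sum_{t=0}^{T-1}M^t\longrightarrow\Pi, \tag{1}$$

where every row of $\Pi$ is the stationary distribution $\pi$. Write $s_t\triangleq\mathbf S(t-1)$, with $s_0$ arbitrary, and

$$p_l(s)\triangleq\Pr\{S_l(t)=1\mid s_t=s\},\qquad P_l(t)\triangleq p_l(s_t).$$

In slot $t$, an integer number $A_n^c(t)\le A_{max}$ of commodity $c$ packets is offered at node $n$, and an integer number $R_n^c(t)\in[0,A_n^c(t)]$ is admitted. Arrivals are i.i.d. over time with mean $\lambda_n^c$.

The schedule for slot $t$ is chosen before $\mathbf S(t)$ is seen. Let $\mathcal F_t$ consist of the history before slot $t$ and any randomness used in that choice. Given $\mathcal F_t$, the state $s_{t+1}$ has law $M(s_t,\cdot)$ and the arrivals have mean $\lambda$.

### B. Network Constraints and Approaches

A schedule $\mu=(\mu_{mn}^{cl})$ is the indicator of a set of triples, each consisting of a link $(m,n)$, a commodity $c$ and a channel $l$. It is *feasible* if each link can access its channel, no two triples share a node or a channel, and no commodity is sent out of its sink. Thus a feasible schedule has at most $L$ triples.

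In [1], scheduling an empty queue moves no packet and causes no collision, so we delete such triples from the schedule actually used. The net departures and the collisions are then

$$D_n^c(t)=\sum_l S_l(t)\Big(\sum_i\mu_{ni}^{cl}(t)-\sum_j\mu_{jn}^{cl}(t)\Big),\qquad C_l(t)=(1-S_l(t))\sum_{(m,n),c}\mu_{mn}^{cl}(t).$$

The backlogs $U_n^c$ and the virtual collision queues $X_l$ start at zero and evolve as

$$U_n^c(t+1)=U_n^c(t)+R_n^c(t)-D_n^c(t), \tag{2}$$

$$X_l(t+1)=[X_l(t)-\rho_l]^++C_l(t), \tag{3}$$

where $\rho_l\in[0,1]$ is the permitted collision rate. When $n$ is the sink of $c$, the $(n,c)$ coordinate of every vector is set to zero. We write $\mathbf Q(t)=(U(t),X(t))$ and $|r|=\sum_{n,c}r_n^c$.

A rate vector $r$ is *admissible* if, when arrivals have mean $r$ and are all admitted, some scheduler achieves

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{|U(t)|\}<\infty,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{C_l(t)\}\le\rho_l\quad\forall l.$$

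This scheduler may use all of $\mathcal F_t$. The pathwise collision constraint of [1] implies the second condition by bounded convergence. Let $\Lambda$ be the set of admissible vectors and $\bar\Lambda$ its closure. The benchmark of [1] is a vector $r^*$ maximizing $|r|$ over the capacity region, and Appendix B of [1] assumes $r^*<\lambda$ coordinatewise.

## III. OPTIMAL CONTROL AND SCHEDULING ALGORITHM

### A. Algorithm Description

The algorithm ***ALG*** of [1] has a parameter $V>0$ and two components.

*1) Congestion Controller:* Set $R_n^c(t)=A_n^c(t)$ if $U_n^c(t)\le V$, and $R_n^c(t)=0$ otherwise.

*2) Scheduling Policy:* For each link, let $c_{mn}^*(t)$ maximize $U_m^c(t)-U_n^c(t)$, and let $w_{mn}(t)$ be the positive part of this maximum. Among feasible schedules that use only $c_{mn}^*(t)$ on each link $(m,n)$, choose one maximizing the sum of

$$w_{mn}(t)P_l(t)-(1-P_l(t))X_l(t) \tag{4}$$

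over its triples. Triples for which (4) is not positive are left out.

### B. Performance Analysis

Fix $\epsilon\in(0,1]$ such that $1-p_l(s)\ge\epsilon$ whenever $p_l(s)<1$. Let $\kappa$ be the largest absolute row sum of

$$Z\triangleq(I-M+\Pi)^{-1}.$$

The inverse exists by Lemma 3 in Appendix B.

*Theorem 1:* In the model of Section II, ***ALG*** satisfies, with probability one and for all $t,n,c,l$,

$$U_n^c(t)\le U_{max}\triangleq V+A_{max}+1, \tag{5}$$

$$X_l(t)\le X_{max}\triangleq U_{max}\frac{1-\epsilon}{\epsilon}+1. \tag{6}$$

Moreover, for every $r\in\bar\Lambda$ with $r\le\lambda$ and every $T\ge1$,

$$\frac1T\sum_{t<T}\mathbb E\{|R(t)|\}\ \ge\ |r|-\frac{\bar B}{V}-\frac{\kappa LU_{max}}{VT}, \tag{7}$$

where $\bar B\triangleq B+\kappa\delta$, with $B\triangleq\frac12NK(A_{max}+1)^2+L$ and $\delta\triangleq L(A_{max}+2)$.

*Remark 1:* Taking $r=r^*$ and $T\to\infty$ gives

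$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\{|R(t)|\}\ge|r^*|-\frac{\bar B}{V}.$$

Together with (5) and (6), this is Theorem 1 of [1].

*Remark 2:* By (3) and (6), $\sum_{t<T}C_l(t)\le\rho_lT+X_{max}$, so the collision constraints hold. By (5), admitted and delivered throughput agree in the limit.

A *price vector* is a nonnegative vector $q=(u,x)$ indexed like $\mathbf Q(t)$. At prices $q$ and state $s$, the *weight* of a triple is

$$g_{mn}^{cl}(q,s)\triangleq p_l(s)(u_m^c-u_n^c)-(1-p_l(s))x_l. \tag{8}$$

Define the maximum weight and its stationary mean by

$$W(q,s)\triangleq\max_{\mu\text{ feasible}}\sum_{(m,n),c,l}\mu_{mn}^{cl}\,g_{mn}^{cl}(q,s),\qquad \overline W(q)\triangleq\sum_s\pi_sW(q,s).$$

The next lemma, essentially Lemma 1 of [1], is all we need to know about the scheduler.

*Lemma 1:* At prices $\mathbf Q(t)$ and state $s_t$, each triple scheduled by ***ALG*** has positive weight, and the total weight is $W(\mathbf Q(t),s_t)$.

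*Proof:* See Appendix A. ■

We take the three parts of Theorem 1 in order. The first two are the customary inductions (compare [3]), and both bounds hold at $t=0$.

*Proof of (5):* If $U_n^c(t)\le V$, the queue gains at most $A_{max}+1$ packets. Otherwise it admits nothing, and can grow only by receiving one packet from a node $m$. That triple has positive weight, so $U_n^c(t)<U_m^c(t)$. Since backlogs are integers, $U_n^c(t+1)\le U_m^c(t)\le U_{max}$. ■

*Proof of (6):* The queue $X_l$ grows only at a collision, and then by at most one. Almost surely, a collision occurs only when $P_l(t)<1$ and a triple of positive weight uses channel $l$. In that case

$$\epsilon X_l(t)\le(1-P_l(t))X_l(t)<P_l(t)U_{max}\le(1-\epsilon)U_{max},$$

so $X_l(t+1)\le X_{max}$. ■

*Proof of (7):* See Appendix B. ■

## IV. ALGORITHM COMPLEXITY REDUCTION

Let $\gamma\in(0,1)$. Call an algorithm *$\gamma$-suboptimal* if it uses the congestion controller of ***ALG***, and its schedule is feasible, contains only triples of positive weight, and has total weight at least $\gamma W(\mathbf Q(t),s_t)$. By Lemma 1, this class includes the suboptimal algorithms of [1]. The same proof gives their Theorem 2.

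*Theorem 2:* In the model of Section II, a $\gamma$-suboptimal algorithm satisfies (5) and (6). For every $r\in\bar\Lambda$ with $r\le\lambda$, it also satisfies (7) with $|r|$ replaced by $\gamma|r|$.

*Proof:* See Appendix C. ■

## V. FURTHER DISCUSSIONS

The channel statistics enter $\bar B$ only through $\kappa$. For i.i.d. channels, $M=\Pi$ and $\kappa=1$. For an aperiodic chain, $Z=I+\sum_{k\ge1}(M^k-\Pi)$, so

$$\kappa\le1+\sum_{k\ge1}\|M^k-\Pi\|_\infty.$$

This explains why no factor $\log V$ appears. A delayed-backlog argument pays for the movement of the queues in each of about $\log V$ slots. Here the movement at lag $k$ is discounted by $\|M^k-\Pi\|_\infty$, and these discounts are summable.

Our argument uses the finiteness of the state space, which is assumed in [1]. The theorem of [4] also allows countable state spaces and general costs, and we do not reprove it in that generality.

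## VI. CONCLUSIONS

We have proved the queue and throughput guarantees of [1] with an explicit constant. Weak duality bounds the benchmark by the stationary mean of the maximum weight, while the algorithm earns the current maximum weight. Up to a constant, the difference is the one-slot drift of a bounded function, so it telescopes.

## APPENDIX A: PROOF OF LEMMA 1

If (4) is positive, then $w_{mn}(t)>0$, so (4) equals the weight (8) of the triple. This proves the first claim, and shows that ***ALG*** never schedules an empty queue.

Now take a schedule attaining $W(\mathbf Q(t),s_t)$. Delete its triples of nonpositive weight, and change each remaining commodity to $c_{mn}^*(t)$. The total weight does not decrease. Each backlog difference remains positive, so no commodity is sent out of its sink. The new schedule is therefore one of those over which ***ALG*** maximizes. ■

## APPENDIX B: PROOF OF THE THROUGHPUT BOUND IN THEOREM 1

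For any scheduler and any $\mathcal F_t$-measurable price vector $q=(u,x)$, the definitions of $D$ and $C$ give

$$\mathbb E\{u\cdot D(t)-x\cdot C(t)\mid\mathcal F_t\}=\sum_{(m,n),c,l}\mu_{mn}^{cl}(t)\,g_{mn}^{cl}(q,s_t)\le W(q,s_t). \tag{9}$$

By Lemma 1, equality holds for ***ALG*** at $q=\mathbf Q(t)$. We need two further lemmas, one for each difficulty named in Section I.

*Lemma 2:* For every $r\in\bar\Lambda$ and every price vector $q=(u,x)$,

$$u\cdot r-x\cdot\rho\le\overline W(q).$$

*Proof:* By continuity we may assume $r\in\Lambda$. Run a scheduler that makes $r$ admissible, and average (9) over $t<T$ with $q$ fixed. By (2),

$$u\cdot r-\frac{\mathbb E\{u\cdot U(T)\}}{T}-\frac1T\sum_{t<T}\mathbb E\{x\cdot C(t)\}\le\frac1T\sum_{t<T}\mathbb E\{W(q,s_t)\}.$$

By stability, $\mathbb E\{u\cdot U(T)\}$ stays bounded along some sequence $T\to\infty$. Along it, the collision average has upper limit at most $x\cdot\rho$, and the right side tends to $\overline W(q)$ by (1). ■

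Lemma 2 is a deterministic statement about every $q$. We may therefore evaluate it at $q=\mathbf Q(t)$, however the backlogs and the channels are correlated.

*Lemma 3:* The matrix $Z$ exists, and the process $H(t)\triangleq\sum_zZ(s_t,z)\,W(\mathbf Q(t),z)$ satisfies

$$\mathbb E\{H(t+1)-H(t)\mid\mathcal F_t\}\ge\overline W(\mathbf Q(t))-W(\mathbf Q(t),s_t)-\kappa\delta. \tag{10}$$

*Proof:* Since $\Pi M=\Pi^2=\Pi$, we have $\Pi(I-M+\Pi)=\Pi$. If $(I-M+\Pi)v=0$, it follows that $\Pi v=0$, then $v=Mv$, and then $v=\Pi v=0$ by (1). So $Z$ exists and $\Pi Z=\Pi$, which gives the Poisson equation

$$MZ-Z=\Pi-I. \tag{11}$$

In one slot, each difference $U_m^c-U_n^c$ changes by at most $A_{max}+2$, and each $X_l$ by at most one. Hence each weight (8) changes by at most $A_{max}+2$, and $W(\mathbf Q(t),z)$ changes by at most $\delta$ for every fixed $z$. Therefore

$$H(t+1)\ge\sum_zZ(s_{t+1},z)\,W(\mathbf Q(t),z)-\kappa\delta.$$

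Given $\mathcal F_t$, the mean of $Z(s_{t+1},z)$ is $(MZ)(s_t,z)$. Subtracting $H(t)$ and using (11) yields (10). ■

We now prove (7). Let $\Delta(t)\triangleq\frac12\|\mathbf Q(t+1)\|_2^2-\frac12\|\mathbf Q(t)\|_2^2$, and omit the argument $t$ where it is clear. Square (2) and (3), using $|R_n^c-D_n^c|\le A_{max}+1$ and

$$([X_l-\rho_l]^++C_l)^2\le X_l^2+2X_l(C_l-\rho_l)+2.$$

The equality case of (9) then gives

$$\mathbb E\{\Delta\mid\mathcal F_t\}\le B+\mathbb E\{U\cdot R\mid\mathcal F_t\}-X\cdot\rho-W(\mathbf Q,s_t). \tag{12}$$

Since $0\le r\le\lambda$, the congestion controller satisfies

$$\mathbb E\{(V-U_n^c)R_n^c\mid\mathcal F_t\}=[V-U_n^c]^+\lambda_n^c\ge(V-U_n^c)\,r_n^c. \tag{13}$$

Sum (13) over $(n,c)$, substitute in (12), and apply Lemma 2 at $q=\mathbf Q$:

$$\mathbb E\{\Delta-V|R|\mid\mathcal F_t\}\le B-V|r|+\overline W(\mathbf Q)-W(\mathbf Q,s_t). \tag{14}$$

Subtracting (10) from (14) cancels the last two terms. With $\Phi(t)\triangleq\frac12\|\mathbf Q(t)\|_2^2-H(t)$, we obtain

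$$\mathbb E\{\Phi(t+1)-\Phi(t)\}-V\,\mathbb E\{|R(t)|\}\le\bar B-V|r|. \tag{15}$$

Here $\Phi(0)=0$. Also $\Phi(T)\ge-\kappa LU_{max}$, because $0\le W(\mathbf Q(T),z)\le LU_{max}$ by (5). Summing (15) over $t<T$ and dividing by $VT$ proves (7). ■

## APPENDIX C: PROOF OF THEOREM 2

The proofs of (5) and (6) use only the congestion controller and the positivity of the scheduled weights. Lemma 3 does not depend on the scheduler.

Inequality (12) now holds with $\gamma W$ in place of $W$. Use (13) with $\gamma r$ in place of $r$, and note that Lemma 2 gives $\gamma\,U\cdot r-X\cdot\rho\le\gamma\overline W(\mathbf Q)$. Then (14) becomes

$$\mathbb E\{\Delta-V|R|\mid\mathcal F_t\}\le B-\gamma V|r|+\gamma\big(\overline W(\mathbf Q)-W(\mathbf Q,s_t)\big).$$

Subtract $\gamma$ times (10), and sum as before with $\Phi=\frac12\|\mathbf Q\|_2^2-\gamma H$. Since $\gamma\kappa\le\kappa$, the claim follows. ■
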